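\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TGD}{T_{\mathrm{GD}}}

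\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\title{Coordinate Descent as Gradient Descent\\ from a Perturbed Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random coordinate descent on a quadratic often progresses quickly and then stalls. We characterize this transient behavior for every convex quadratic and every starting point. The method behaves like gradient descent from a randomly perturbed start, where the variances of the perturbation solve an explicit linear system. We prove upper and lower bounds of this form for both the suboptimality and the gradient of the last iterate. We also find the exact limit of the comparison: the exponential filter of gradient descent can be replaced by $e^{-\psi(x)}$ in a universal upper bound on the suboptimality if and only if $\int_1^\infty\psi(x)x^{-2}dx<\infty$. This determines the number of steps to relative accuracy $\epsilon$ on each instance up to constants in the accuracy and a factor $\log\log(1/\epsilon)$, and that factor is necessary for the comparison. For dual ridge regression with homotopic initialization, we obtain the level at which the duality gap stalls. It stays bounded as the regularizer vanishes.
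\end{abstract}

\section{Introduction}

When the regularizer is small, dual methods for learning are usually stopped long before their asymptotic rate takes effect. What matters is then how fast the error falls at first, where it stalls, and how both depend on the initialization. Daneshmand, Hassani and Hofmann \cite{dhh} studied these questions for the random coordinate descent method (RCDM), in order to explain the benefit of starting from the solution for a larger regularizer. Their main theorem fixes a spectral threshold and proves an alternative: either the gradient is small, or the suboptimality decays at the rate of the threshold down to a floor proportional to the squared initial distance. It uses conservative step sizes, and it does not say whether the method really stalls at that floor.

Several other guarantees are available. The classical rates \cite{leventhal,nesterov} were sharpened by Lu and Xiao \cite{luxiao}. For the equivalent randomized Kaczmarz method, Jiao, Jin and Lu \cite{jiao} bound the exchange of error between two spectral bands, and Steinerberger \cite{steinerberger} computes the decay of the mean error along each singular vector. The mean squared error has an exact expression through an $n^2\times n^2$ matrix \cite{agaskar}, from which the transient behavior is hard to read. Berthier, Bach and Gaillard \cite{bbg} identify the polynomial exponent of noiseless stochastic gradient descent, of which RCDM is a special case, from the regularity of the optimum and of the features. Derezi\'nski and Dong \cite{dd1,dd2} recently settled the worst case for the last iterate; for RCDM their result is an $O(1/t)$ bound on the squared gradient in terms of the initial suboptimality. Finer descriptions of the error as a signal term plus a noise term are known for high-dimensional random models \cite{paquette,phases} and under assumptions on fourth moments \cite{zou,velikanov}, which a fixed matrix need not satisfy.

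In this paper we give such a description, from above and from below, with no assumption on the spectrum, the eigenvectors or the starting point. The effect of all the sampling noise can be moved into the initialization, after which RCDM follows gradient descent up to a small loss that we characterize exactly (Theorems~\ref{thm:main} and~\ref{thm:complexity}). For RCDM on quadratics, this contains the upper bounds of \cite{dhh,bbg,dd2} and the sublinear bound of \cite{luxiao} up to constants. It also gives conclusions that worst-case bounds miss: for homotopic initialization it identifies a plateau of the duality gap, reached after a number of steps that is only logarithmic in the inverse regularizer (Theorem~\ref{thm:homotopy}). All our results concern expectations under independent sampling, and we have not optimized the constants.

\section{Quadratic Objectives}

\subsection{Formulation}

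Let $\Q(\al)=\frac12\al^\top\G\al-\mathbf b^\top\al$ on $\R^n$, where $\G\succeq0$ has positive diagonal, and assume that $\Q$ has a minimizer $\al^*$ with value $\Q^*$. Each step of RCDM draws $r\in\{1,\dots,n\}$ uniformly and independently and sets
\begin{align}
\alpha_r^+=\alpha_r-\gamma_r\Q'_r(\al),\qquad 0<\gamma_r\le 1/\G_{rr}.
\end{align}
Exact coordinate minimization, $\gamma_r=1/\G_{rr}$, is allowed. An \emph{instance} consists of $\Q$, the step sizes $\Gam=\diag(\gamma_r)$ and a starting point $\al^0$. With $\z^t:=\Gam^{-1/2}(\al^t-\al^*)$, the step reads
\begin{align}\label{eq:step}
\z^{t+1}=\z^t-(\A\z^t)_r\,\ev_r,\qquad \A:=\Gam^{1/2}\G\Gam^{1/2},\qquad \A_{rr}\le1 .
\end{align}
Let $\uv_j=(u_{jr})_r$ be orthonormal eigenvectors of $\A$ with eigenvalues $\lambda_j$, and put $\ell_j:=\lambda_j/n$. Then $\ell_j\ge0$ and $\sum_j\ell_j\le1$. The energy of mode $j$ is $q_j(t):=\frac{\lambda_j}{2}\E(\uv_j^\top\z^t)^2$. We study
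\begin{align}
f_t:=\E\,\Q(\al^t)-\Q^*=\sum_jq_j(t),\qquad
g_t:=\frac1{2n}\E\|\Gam^{1/2}\Q'(\al^t)\|^2=\sum_j\ell_jq_j(t).
\end{align}
Write $\Sig_t:=\E[\z^t\z^{t\top}]$, and let $w_r(t):=\frac1n\E(\A\z^t)_r^2$ be the mean squared move of coordinate $r$. Averaging Eq.~\eqref{eq:step} over $r$ gives the standard identities
\begin{align}
\Sig_{t+1}&=\Sig_t-\tfrac1n(\A\Sig_t+\Sig_t\A)+\diag\wv(t),\label{eq:cov}\\
f_t-f_{t+1}&=\tfrac12\sum_r(2-\A_{rr})w_r(t)\;\ge\;\tfrac12\sum_rw_r(t)=g_t.\label{eq:descent}
\end{align}

\subsection{Gradient Descent Analysis}

The mean of RCDM follows the iteration $\al^+=\al-\frac1n\Gam\Q'(\al)$, which we call gradient descent (GD).

\begin{lemma}\label{lem:gd}
Let $\bxi$ have independent centered coordinates with variances $v_r$. After $t$ steps from $\al^0+\Gam^{1/2}\bxi$, the expected suboptimality of GD is
\begin{align}
\sum_j\frac{\lambda_j}{2}\Big[(\uv_j^\top\z^0)^2+\sum_ru_{jr}^2v_r\Big](1-\ell_j)^{2t}.
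\end{align}
\end{lemma}
\begin{proof}
The scaled error is $(\I-\A/n)^t(\z^0+\bxi)$. Expand it in the eigenbasis.
\end{proof}

By Jensen's inequality, the case $\bxi=0$ is a lower bound on $f_t$. It can be far from the truth, because a coordinate step puts error into modes that were initially absent.

\subsection{Effective Initialization}

We now choose the variances that account for this effect. For $\eta\ge0$ and $\z\in\R^n$, define $\av^\eta(\z)\in\R^n$ by
\begin{align}\label{eq:a}
a_r^\eta(\z):=\int_0^\infty e^{-\eta s}\big(\A e^{-s\A}\z\big)_r^2\,ds
=\sum_{j,k}\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k+\eta}\,u_{jr}u_{kr}(\uv_j^\top\z)(\uv_k^\top\z),
\end{align}
where $0/0:=0$. Note that $\sum_ra_r^\eta(\z)\le\frac12\z^\top\A\z$, with equality for $\eta=0$. Hence the matrix $\K^\eta$ with columns $\av^\eta(\ev_1),\dots,\av^\eta(\ev_n)$ is entrywise nonnegative, with column sums at most $\frac12$. We define nonnegative variances and \emph{weights} by
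\begin{align}\label{eq:weights}
\vv^\eta:=(\I-\K^\eta)^{-1}\av^\eta(\z^0),\qquad
m_j^\eta:=q_j(0)+\frac{\lambda_j}{2}\sum_ru_{jr}^2v_r^\eta .
\end{align}
They depend only on $\A$, $\z^0$ and $\eta$. We omit the superscript when $\eta=0$. By Lemma~\ref{lem:gd}, GD from the start perturbed with variances $\vv$ has expected suboptimality
\begin{align}
F_t:=\sum_jm_j(1-\ell_j)^{2t}.
\end{align}

\begin{lemma}\label{lem:v}
With $\theta=n/(n+\eta)$, we have $\vv^\eta=\sum_{s\ge0}\theta^{s+1}\wv(s)$. Moreover, $f_0\le\sum_rv_r\le2f_0$ and $\sum_jm_j\le2f_0$.
\end{lemma}
\begin{proof}
By Eqs.~\eqref{eq:cov} and~\eqref{eq:descent}, $\operatorname{tr}\Sig_s\le\|\z^0\|^2+2f_0$. For $\eta>0$ we may thus set $\W=\frac1n\sum_s\theta^{s+1}\Sig_s$ and $\hat\vv=\sum_s\theta^{s+1}\wv(s)$, so that $\hat v_r=(\A\W\A)_{rr}$. Summing Eq.~\eqref{eq:cov} against $\theta^{s+1}$ gives $\eta\W+\A\W+\W\A=\z^0\z^{0\top}+\diag\hat\vv$. The unique solution is
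\[
\W=\int_0^\infty e^{-\eta s}e^{-s\A}\big(\z^0\z^{0\top}+\diag\hat\vv\big)e^{-s\A}ds .
\]
Therefore $\hat\vv=\av^\eta(\z^0)+\K^\eta\hat\vv$, that is, $\hat\vv=\vv^\eta$. The case $\eta=0$ follows by monotone convergence. Summing the coordinates of $\vv=\av(\z^0)+\K\vv$ gives $\sum_r(1-\A_{rr}/2)v_r=f_0$. The remaining claims follow, since $\sum_jm_j=f_0+\frac12\sum_r\A_{rr}v_r$.
\end{proof}

Often there is no need to solve the linear system. For any numbers $\phi_j\ge0$, the lemma gives
\begin{align}\label{eq:simple}
\frac{f_0}{2}\min_r\sum_j\phi_j\lambda_ju_{jr}^2\;\le\;\sum_j\phi_j\big(m_j-q_j(0)\big)\;\le\;f_0\max_r\sum_j\phi_j\lambda_ju_{jr}^2 .
\end{align}

\section{Transient Behavior of RCDM}

\subsection{Two-Sided Bounds}

Our main result compares RCDM with perturbed GD. For the gradient, noise created much later than time $t$ has to be discounted, so we use the weights $\tilde m_j:=m_j^{n/t}\le m_j$.

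\begin{theorem}\label{thm:main}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing.
\begin{itemize}
\item[(a)] If $\int_1^\infty\psi(x)x^{-2}dx<\infty$, there is a constant $C_\psi$, depending only on $\psi$, such that for every instance and every $t\ge1$,
\begin{align}
\frac13\sum_jm_j(1-\ell_j)^{2t}&\le f_t\le C_\psi\sum_jm_j\,e^{-\psi(\ell_jt)},\label{eq:mainf}\\
\frac1{98}\sum_j\ell_j\tilde m_j(1-\ell_j)^{2t}&\le g_t\le C_\psi\sum_j\ell_j\tilde m_j\,e^{-\psi(\ell_jt)}.\label{eq:maing}
\end{align}
\item[(b)] If the integral diverges, the upper bound in Eq.~\eqref{eq:mainf} fails for every constant. It fails already for dual ridge objectives with $\gamma_r=1/\G_{rr}$ and $t=2n$.
\end{itemize}
\end{theorem}

For example, $\psi(x)=x/\log^2(e^2+x)$ is admissible, while $x/\log(e+x)$ and $cx$ with $c>0$ are not. The integral is the one in Ingham's theorem on Fourier transforms of compactly supported functions \cite{ingham}. It appears for a similar reason, namely that a finite budget of time is shared among many scales. In terms of iteration counts, the loss is doubly logarithmic.

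\begin{theorem}\label{thm:complexity}
Let $T(\epsilon)=\min\{t:f_t\le\epsilon\}$ and $\TGD(\epsilon)=\min\{t:F_t\le\epsilon\}$. For every instance and $0<\epsilon<f_0$,
\begin{align}\label{eq:complexity}
\TGD(3\epsilon)\le T(\epsilon)\le\Big(18+8\log_2\log\frac{4f_0}{\epsilon}\Big)\,\TGD(\epsilon/4).
\end{align}
Moreover, there are $c>0$ and a sequence of instances and accuracies with $f_0/\epsilon\to\infty$ for which $T(\epsilon)\ge c\log\log(4f_0/\epsilon)\,\TGD(\epsilon/4)$.
\end{theorem}

Earlier bounds correspond to logarithmic $\psi$. For $a\ge0$, the choice $\psi(x)=(a+1)\log(1+x)$ and Eq.~\eqref{eq:simple} give
\begin{align}
f_t+tg_t\le\frac{C_a}{t^a}\Big(\sum_{\lambda_j>0}\ell_j^{-a}q_j(0)+f_0\max_r\sum_{\lambda_j>0}\ell_j^{-a}\lambda_ju_{jr}^2\Big).
\end{align}
The two terms are the regularities of the optimum and of the features in \cite[Theorem~1]{bbg}. Up to the constant, $a=1$ gives the bound $f_t\le\frac{n}{n+t}(f_0+\frac12\|\z^0\|^2)$ of \cite{luxiao}, and $a=0$ gives the bound $g_t\le3f_0/(t+1)$ that follows from \cite{dd2}. Those results have better constants and apply to wider classes of problems. On the other hand, they replace the weights by a bound on a single moment, and so they do not follow the error curve of an individual problem.

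\subsection{Acceleration up to a Floor}

With one fixed threshold, our analysis takes the form used in \cite{dhh}.

\begin{corollary}\label{cor:floor}
For every instance, $0<\rho\le1$ and $t\ge1$,
\begin{align}
\frac13(1-\rho)^{2t}\sum_{\ell_j<\rho}m_j\le f_t&\le(1-\rho)^tf_0+\sum_{\ell_j<\rho}\Big(1-\frac{\ell_j}{\rho}\Big)m_j,\label{eq:floorf}\\
g_t&\le384\Big(\frac{(1-\rho)^{t/2}}{t}f_0+\sum_{\ell_j<\rho}\ell_jm_j\Big).\label{eq:floorg}
\end{align}
\end{corollary}

Thus RCDM descends at rate $\rho$ to the level $\sum_{\ell_j<\rho}m_j$, and for $\rho\le\frac12$ it stays above a constant fraction of this level for $1/\rho$ steps.

To compare with \cite{dhh}, take their step sizes $\gamma_r^{-1}=\G_{rr}+\sum_j|\G_{rj}|$ and their threshold $\bar\rho\le\|\G\|$, and set $\rho=\bar\rho\gamma_{\min}/n$. Diagonal dominance gives $\A\preceq\I$, so $\sum_rv_r\le2f_0\le\|\z^0\|^2\le\|\al^0-\al^*\|^2/\gamma_{\min}$. Since $(1-\ell_j/\rho)\lambda_j\le n\rho/4$, Eq.~\eqref{eq:floorf} implies
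\begin{align}\label{eq:dhh}
f_t\le\Big(1-\frac{\bar\rho\gamma_{\min}}{n}\Big)^tf_0+\frac{\bar\rho}{4}\|\al^0-\al^*\|^2 .
\end{align}
This is the suboptimality branch of their alternative, now valid unconditionally and with a floor that is smaller by the factor $2\gamma_{\max}/\gamma_{\min}$.\footnote{In \cite{dhh} the first term carries a factor $\frac12$. This appears to be a slip of normalization: with equal step sizes and $t=0$, both branches fail if $\al^0-\al^*$ is an eigenvector of $\G$ with eigenvalue above $2\bar\rho$.} Likewise, Eq.~\eqref{eq:floorg} bounds $\E\|\Q'(\al^t)\|^2$ by $768\bar\rho^2\|\al^0-\al^*\|^2$ plus a geometrically decaying term. Replacing the weights by the initial distance can lose an unbounded factor, as the next section shows.

\section{Dual Ridge Regression}

\subsection{Dual Objective}

Let $\X\in\R^{n\times d}$ have rank $d<n$ and rows $\x_r$, and let $\y\in\R^n$. The primal objective is $\mathcal P(\be)=\frac1{2n}\|\X\be-\y\|^2+\frac\mu2\|\be\|^2$. Its dual $\Q_\mu$ has $n\G=\I+\X\X^\top/(n\mu)$ and $n\mathbf b=\y$, with minimizer $\al^*_\mu$. A dual point gives the primal point $\be(\al)=\X^\top\al/(n\mu)$. Expanding the squares shows that the duality gap is
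\begin{align}\label{eq:gap}
\mathcal P(\be(\al))+\Q_\mu(\al)=\frac1{2n}\|\X\be(\al)+\al-\y\|^2=\frac n2\|\Q_\mu'(\al)\|^2 .
\end{align}
It bounds both the primal and the dual suboptimality. We write $\mathrm{Gap}_t$ for its expectation at $\al^t$.

As in \cite{dhh}, let $\sigma_1^2\ge\dots\ge\sigma_d^2>0$ be the eigenvalues of $\X^\top\X/n$. Let $\uv_1,\dots,\uv_d$ be the left singular vectors of $\X$, and let $c_j=\sigma_j\uv_j^\top\y/\sqrt n$ be the covariance of eigenfeature $j$ with the response. The data have \emph{$\tau$-bounded response correlation} if $c_j^2\le\tau\sigma_j^4$ for all $j$. We also put
\begin{align}
R:=\max_r\|\x_r\|,\qquad S:=n\mu+R^2,\qquad h:=\max_r\x_r^\top(\X^\top\X)^{-1}\x_r .
\end{align}

\subsection{The Plateau of Homotopic Initialization}

Homotopic initialization starts from $\al^*_\nu$ for some $\nu>\mu$. As observed in \cite{dhh}, the initial error then vanishes on $\ker\X^\top$, where convergence is slowest. GD never returns to this subspace, but RCDM does, and the weights tell us by how much.

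\begin{theorem}\label{thm:homotopy}
Run RCDM on $\Q_\mu$ from $\al^*_\nu$ with the common step size $1/\max_r\G_{rr}$, and let
\begin{align}
\Delta:=\frac{n(\nu-\mu)^2}{2S}\sum_{j=1}^d\frac{\sigma_j^2}{\sigma_j^2+\mu}\cdot\frac{c_j^2}{(\sigma_j^2+\nu)^2}.
\end{align}
Then
\begin{align}
f_t\le\mathrm{Gap}_t\le768\,\Delta\quad\text{for }t\ge\frac{4S}{\sigma_d^2}\log\frac S\mu,
\qquad\text{and}\qquad f_t\ge\frac{1-h}{96}\,\Delta\quad\text{for }1\le t\le\frac S\mu .
\end{align}
Under $\tau$-bounded response correlation, $\Delta\le\tau dn\nu^2/(2R^2)$.
\end{theorem}
\begin{proof}
The step size is $n^2\mu/S$, so $\A=(n\mu\I+\X\X^\top)/S$. Thus $\ell_j=(\mu+\sigma_j^2)/S$ for $j\le d$, and $\ell_j=\mu/S$ for $j>d$. From $\al^*_\nu=(\I+\X\X^\top/(n\nu))^{-1}\y$ we get $q_j(0)=0$ for $j>d$, and
\[
\uv_j^\top(\al_\nu^*-\al_\mu^*)=\frac{\sqrt n\,(\nu-\mu)\sigma_jc_j}{(\sigma_j^2+\mu)(\sigma_j^2+\nu)}\qquad(j\le d).
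\]
The corresponding eigenvalue of $\G$ is $(\sigma_j^2+\mu)/(n\mu)$, so $f_0=S\Delta/(n\mu)$. Since $1-h\le\sum_{j>d}u_{jr}^2\le1$ for all $r$, Eq.~\eqref{eq:simple} yields
\[
\tfrac12(1-h)\Delta\le\sum_{j>d}m_j\le\Delta .
\]
The lower bound now follows from Eq.~\eqref{eq:mainf}, because $\mu/S\le\frac12$ and hence $(1-\mu/S)^{2t}\ge\frac1{16}$. By Eq.~\eqref{eq:gap}, $\mathrm{Gap}_t=(S/\mu)g_t$. Eq.~\eqref{eq:floorg} with $\rho=(\mu+\sigma_d^2)/S$ gives
\[
\mathrm{Gap}_t\le384\,\Delta\Big(\frac{S^2}{n\mu^2t}e^{-t\sigma_d^2/(2S)}+1\Big)\le768\,\Delta .
\]
Finally, under $\tau$-boundedness each term of the sum defining $\Delta$ is at most $\tau$.
\end{proof}

If the leverage $h$ is at most $\frac12$, the dual suboptimality and the gap are both of order $\Delta$ at all times between the two limits. For fixed data and $\nu$, this level stays bounded as $\mu\to0$, and it is reached in $O(\log(1/\mu))$ steps. At such times the bound of \cite{luxiao}, the classical bound $(1-\mu/S)^tf_0$, and Eq.~\eqref{eq:dhh} with its best threshold all diverge as $\mu\to0$ (unless $\X^\top\y=0$).

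For comparison, let $\y_\perp$ be the least-squares residual. From $\al^0=0$, Lemma~\ref{lem:gd} and Jensen's inequality give $f_t\ge\|\y_\perp\|^2/(32n)$ for all $t\le S/\mu$. Homotopic initialization therefore wins throughout the plateau once $\Delta$ is small relative to the residual variance. The choice $\nu=\sqrt\mu/4$ used in the experiments of \cite{dhh} gives $\Delta\le\tau dn\mu/(32R^2)$. As in their theorem, the cost of computing $\al_\nu^*$ is not counted.

\newpage
\section{Appendix}

We first prove the bounds that hold for every instance. We then construct the instances that show their sharpness, and finish with the iteration counts. The proofs use no external results.

\subsection{Analysis of RCDM}

\begin{theorem*}[\ref{thm:main}(a)]
If $\psi\ge0$ is nondecreasing and $\int_1^\infty\psi(x)x^{-2}dx<\infty$, then Eqs.~\eqref{eq:mainf} and~\eqref{eq:maing} hold for every instance and every $t\ge1$.
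\end{theorem*}

\begin{proof}
Let $N_j(s):=\frac{\lambda_j}{2}\sum_ru_{jr}^2w_r(s)$ be the energy that step $s$ puts into mode $j$. Eq.~\eqref{eq:cov} and $\A_{rr}\le1$ give
\begin{align}\label{eq:mode}
q_j(s+1)=(1-2\ell_j)q_j(s)+N_j(s),\qquad \sum_jN_j(s)=\tfrac12\sum_r\A_{rr}w_r(s)\le g_s .
\end{align}
By Lemma~\ref{lem:v}, with $\theta=t/(t+1)$,
\begin{align}\label{eq:mN}
m_j=q_j(0)+\sum_{s\ge0}N_j(s),\qquad \tilde m_j=q_j(0)+\sum_{s\ge0}\theta^{s+1}N_j(s).
\end{align}
Define the truncated weights $m_j[t]:=q_j(0)+\sum_{s<t}N_j(s)$. Eqs.~\eqref{eq:mode} and~\eqref{eq:mN} and $\theta^t\ge1/e$ imply
\begin{align}\label{eq:trunc}
q_j(s)\le m_j[t]\le\min\{m_j,\;e\,\tilde m_j\}\qquad(s\le t).
\end{align}
We need three lemmas. The first shows that energy in a mode decays no faster than under GD.

\begin{lemma}\label{lem:lower}
$q_j(t)\ge\frac12(1-\ell_j)^{2t}m_j[t]$.
\end{lemma}
\begin{proof}
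By Cauchy--Schwarz, $\lambda_j^2(\uv_j^\top\z)^2=(\uv_j^\top\A\z)^2\le n\sum_ru_{jr}^2(\A\z)_r^2$. Hence $\delta_s:=N_j(s)-\ell_j^2q_j(s)\ge0$, and $q_j(s+1)=(1-\ell_j)^2q_j(s)+\delta_s$. Put $\hat m=q_j(0)+\sum_{s<t}\delta_s$. Unrolling the recursion gives $q_j(t)\ge(1-\ell_j)^{2t}\hat m$. Summing it gives $(2\ell_j-\ell_j^2)\sum_{s<t}q_j(s)\le\hat m$. Since $\ell_j^2\le2\ell_j-\ell_j^2$, we conclude that $m_j[t]=\hat m+\ell_j^2\sum_{s<t}q_j(s)\le2\hat m$.
\end{proof}

The second lemma splits the spectrum at a threshold, as in \cite{dhh,jiao}, but lowers the threshold during the run. For a cutoff $\zeta\ge0$, let
\begin{align}
H_s:=\sum_{\ell_j\ge\zeta}q_j(s),\qquad D:=\sum_{\ell_j<\zeta}\ell_jm_j[t].
\end{align}

\begin{lemma}\label{lem:moving}
Let $s\le t$ and $\rho_0,\dots,\rho_{s-1}\in[0,1]$, and put $\Pi(\ell):=\prod_{i:\,\rho_i\le\ell}(1-\rho_i)$. Then
\begin{align}
H_s\le\sum_{\ell_j\ge\zeta}m_j[t]\,\Pi(\ell_j)+sD .
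\end{align}
In particular, $\zeta=0$ gives $f_s\le\sum_jm_j\Pi(\ell_j)$.
\end{lemma}
\begin{proof}
For $i<t$,
\begin{align}
H_{i+1}-H_i&=f_{i+1}-f_i-\sum_{\ell_j<\zeta}\big(q_j(i+1)-q_j(i)\big)\nonumber\\
&\stackrel{[1]}{\le}-g_i+2\sum_{\ell_j<\zeta}\ell_jq_j(i)
\;\stackrel{[2]}{\le}\;-\sum_{\ell_j\ge\zeta}\ell_jq_j(i)+D,\label{eq:high}
\end{align}
where [1] uses Eqs.~\eqref{eq:descent} and~\eqref{eq:mode}, and [2] uses Eq.~\eqref{eq:trunc}. Keeping only the modes with $\ell_j\ge\rho_i$ in the last sum and using Eq.~\eqref{eq:trunc} again, we get
\begin{align}\label{eq:high2}
H_{i+1}\le(1-\rho_i)H_i+\rho_i\sum_{\zeta\le\ell_j<\rho_i}m_j[t]+D .
\end{align}
Since $\Pi$ does not depend on the order of the thresholds, assume $\rho_0\ge\rho_1\ge\cdots$. Let $\Pi_i$ be the product formed from the first $i$ of them. If $\ell\ge\rho_i$, then $\Pi_{i+1}(\ell)=(1-\rho_i)\Pi_i(\ell)$. If $\ell<\rho_i$, then $\Pi_{i+1}(\ell)=\Pi_i(\ell)=1$. In both cases
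\[
\Pi_{i+1}(\ell)=(1-\rho_i)\Pi_i(\ell)+\rho_i\mathbf 1[\ell<\rho_i].
\]
Induction with Eq.~\eqref{eq:high2} now gives $H_i\le\sum_{\ell_j\ge\zeta}m_j[t]\Pi_i(\ell_j)+iD$.
\end{proof}

The gradient is not monotone, so it needs a separate argument. The third lemma refines the $O(1/t)$ bound of \cite{dd2} for RCDM: a slow mode contributes at its own rate $\ell_j$ instead of $1/t$. Our proof differs from their leave-one-out argument. It combines the usual expansion into a mean path and propagated noise, as in \cite{paquette,velikanov}, with the classical device of bounding a maximum by a square function \cite{stein}.

\begin{lemma}\label{lem:smooth}
For all $s,t\ge0$,
\begin{align}
g_{s+t}\le192\sum_j\frac{\ell_j\,q_j(s)}{1+(t+1)\ell_j}.
\end{align}
\end{lemma}
\begin{proof}
By conditioning on $\z^s$, it suffices to treat $s=0$ and an arbitrary start $\z$. Write $q_j=q_j(0)$. Let $\mathsf g_t(\z)$ be the value of $g_t$ for this start, and let $\mathsf f(\z)=\frac12\z^\top\A\z$. Both are positive semidefinite quadratic forms. Eq.~\eqref{eq:descent} gives
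\begin{align}\label{eq:sumg}
\sum_{i\ge0}\mathsf g_i(\ev_r)\le\mathsf f(\ev_r)\le\tfrac12 .
\end{align}
Let $\bar\z^i=(\I-\A/n)^i\z$ and $\dv^i=\A\bar\z^i$. One step maps $\bar\z^i$ to $\bar\z^{i+1}-\bxi^i$, where $\bxi^i=d^i_r\ev_r-\dv^i/n$ is centered. Hence $\mathsf g_{p+1}(\bar\z^i)=\mathsf g_p(\bar\z^{i+1})+\E\,\mathsf g_p(\bxi^i)$ for all $p\ge0$, and telescoping gives
\begin{align}\label{eq:duhamel}
\mathsf g_t(\z)=\mathsf g_0(\bar\z^t)+\sum_{i<t}\E\,\mathsf g_{t-1-i}(\bxi^i).
\end{align}
We prove the lemma together with the auxiliary bound $\mathsf g_t\le144\,\mathsf f/(t+1)$, by strong induction on $t$. Put $\bar t=t+1$ and $k=\lfloor\bar t/4\rfloor\le t$. Let $T_1$ be the sum of the terms $i<k$ in Eq.~\eqref{eq:duhamel}, and let $T_2$ be the rest of the right-hand side. For $t=0$, $T_1$ is empty and no induction hypothesis is needed.

\emph{Early noise.} Since $\A_{rr}\le1$,
\[
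\E\,\mathsf f(\bxi^i)=\frac1{2n}\sum_r\A_{rr}(d_r^i)^2-\mathsf f(\dv^i/n)\le\sum_jq_j\ell_j(1-\ell_j)^{2i+1}.
\]
For $i<k$ we have $t-i\ge3\bar t/4$. Also, $\sum_{i<k}\ell(1-\ell)^{2i+1}\le\min\{\bar t\ell/4,\frac12\}$ for $\ell\in[0,1]$. The induction hypothesis therefore yields
\begin{align}\label{eq:T1}
T_1\le\frac{192}{\bar t}\sum_{i<k}\E\,\mathsf f(\bxi^i)\le\sum_jq_j\min\{48\ell_j,\;96/\bar t\}.
\end{align}

\emph{Late noise.} We have
\begin{align*}
\sum_{k\le i<t}\E\,\mathsf g_{t-1-i}(\bxi^i)
&\stackrel{[1]}{\le}\frac1n\sum_r\sum_{k\le i<t}(d_r^i)^2\,\mathsf g_{t-1-i}(\ev_r)\\
&\stackrel{[2]}{\le}\frac1{2n}\sum_r\Big(2(d_r^k)^2+2t\sum_{i\ge k}(d_r^{i+1}-d_r^i)^2\Big)\\
&\stackrel{[3]}{\le}2\sum_jq_j\ell_j(1+t\ell_j)(1-\ell_j)^{2k},
\end{align*}
for the following reasons.
\begin{itemize}
\item[{[1]:}] Centering a random vector does not increase the mean of a positive semidefinite form.
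\item[{[2]:}] By Cauchy--Schwarz, the bracket bounds $(d_r^i)^2$ for all $k\le i<t$. Then Eq.~\eqref{eq:sumg} applies.
\item[{[3]:}] We expand in the eigenbasis and use $\sum_{i\ge k}\ell^2(1-\ell)^{2i}\le\ell(1-\ell)^{2k}$.
\end{itemize}
Moreover, $\mathsf g_0(\bar\z^t)\le\sum_jq_j\ell_j(1-\ell_j)^{2k}$. Since $4k\ge\bar t-3$ and $\ell\le1$, we have $(1-\ell)^k\le1/(1+k\ell)\le4/(1+\bar t\ell)$. Thus
\begin{align}\label{eq:T2}
T_2\le3\sum_jq_j\ell_j(1+\bar t\ell_j)(1-\ell_j)^{2k}\le48\sum_j\frac{\ell_jq_j}{1+\bar t\ell_j}.
\end{align}
Eqs.~\eqref{eq:T1} and~\eqref{eq:T2} give $\mathsf g_t\le(96+48)\,\mathsf f/\bar t$, which closes the induction. They also give the lemma, because $\min\{48\ell,96/\bar t\}\le144\ell/(1+\bar t\ell)$.
\end{proof}

\emph{Lower bounds.} Lemma~\ref{lem:lower} and Eqs.~\eqref{eq:mN}, \eqref{eq:mode} and~\eqref{eq:descent} give
\[
\sum_jm_j(1-\ell_j)^{2t}\le2f_t+\sum_{s\ge t}g_s\le3f_t .
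\]
For the gradient, note that $\ell(1-\ell)^{2t}\le1/(2t)$ and $\sum_{s\ge t}\theta^{s+1}\le t$. Lemma~\ref{lem:smooth} gives $g_s\le192g_t$ for $s\ge t$. Therefore
\[
\sum_j\ell_j\tilde m_j(1-\ell_j)^{2t}\le2g_t+\frac1{2t}\sum_{s\ge t}\theta^{s+1}g_s\le98g_t .
\]

\emph{Upper bounds.} Choose a power of two $x_0\ge32$ with $\int_{x_0}^\infty\psi(y)y^{-2}dy\le\frac1{16}$. For each power of two $x$ with $x_0\le x\le t$, take $\lceil t\psi(2x)/x\rceil$ thresholds equal to $x/t$. There are at most $t/4$ such $x$, and $\psi(2x)/x\le4\int_{2x}^{4x}\psi(y)y^{-2}dy$. So we have taken at most $t/2$ thresholds. Add zeros until there are $s=\lceil t/2\rceil$.

If $\ell\le1$ and $\ell t\ge x_0$, the power of two with $x\le\ell t<2x$ shows that $\Pi(\ell)\le e^{-\psi(2x)}\le e^{-\psi(\ell t)}$. If $\ell t<x_0$, then $\Pi(\ell)=1$. In both cases
\begin{align}\label{eq:filter}
\Pi(\ell)\le e^{\psi(x_0)}e^{-\psi(\ell t)}.
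\end{align}
Since $f_t\le f_s$, Lemma~\ref{lem:moving} gives the upper bound in Eq.~\eqref{eq:mainf}.

Next, $t-s+1\ge s$, so Lemma~\ref{lem:smooth} applied between times $s$ and $t$ gives, for any cutoff,
\begin{align}\label{eq:gH}
g_t\le192\,(D+H_s/s).
\end{align}
Take $\zeta=1/t$. As $\Pi(\ell)=1$ for $\ell<\zeta$, Lemma~\ref{lem:moving} yields
\[
g_t\le384\Big(D+\frac1t\sum_{\ell_j\ge1/t}m_j[t]\Pi(\ell_j)\Big)\le384\sum_j\ell_jm_j[t]\Pi(\ell_j).
\]
Eqs.~\eqref{eq:trunc} and~\eqref{eq:filter} finish the proof, with $C_\psi=384\,e^{1+\psi(x_0)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
The lower bound follows from Eq.~\eqref{eq:mainf}. Eqs.~\eqref{eq:descent} and~\eqref{eq:trunc} give $f_{i+1}\le(1-\rho)f_i+\sum_{\ell_j<\rho}(\rho-\ell_j)m_j$, and unrolling proves Eq.~\eqref{eq:floorf}. With $\zeta=\rho$, Eq.~\eqref{eq:high} gives $H_{i+1}\le(1-\rho)H_i+D$. Hence $H_s\le(1-\rho)^sf_0+sD$ for $s=\lceil t/2\rceil$, and Eq.~\eqref{eq:gH} proves Eq.~\eqref{eq:floorg}.
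\end{proof}

\subsection{Instances with Delayed Noise}

Perturbed GD receives all of its noise at time zero. In the instances below, the noise of RCDM has to pass through a long chain of ever slower modes, so it arrives late.

\begin{lemma}\label{lem:path}
Let $1\le k_1\le\dots\le k_L$ be integers with $\sum_i1/k_i\ge17$, and let $n=2\sum_ik_i$. There is an instance with $\G=\X\X^\top$, where $\X$ has unit rows, with $\Gam=\I$, $f_0=1$ and $f_{2n}\ge8^{-L}/(2k_L)$, such that every nondecreasing $\psi$ satisfies
\begin{align}\label{eq:path}
\sum_jm_je^{-\psi(\lambda_j)}\le5f_{2n}\sum_{i=1}^L8^ik_i\,e^{-\psi(k_i)} .
\end{align}
\end{lemma}
\begin{proof}
Index the coordinates of $\R^{L+1}$ by the vertices $0,\dots,L$ of a path, in which edge $i$ joins $i-1$ and $i$. For each edge $i$, let $\X$ contain $k_i$ copies of each of the two rows $(\ev_{i-1}\pm\ev_i)/\sqrt2$. Then $\X^\top\X$ is diagonal, with entries $\lambda_i=k_i+k_{i+1}$, where $k_0=k_{L+1}=0$. These are the nonzero eigenvalues of $\A=\X\X^\top$, with eigenvectors $\X\ev_i/\sqrt{\lambda_i}$. The other modes have zero energy and zero weight. With $\boldsymbol\omega^t=\X^\top\z^t$ we have $q_i(t)=\frac12\E(\omega_i^t)^2$. Take $\mathbf b=0$, and choose $\z^0$ so that $\boldsymbol\omega^0=\sqrt2\,\ev_L$.

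\emph{A killed random walk.} A step maps $\boldsymbol\omega$ to $\boldsymbol\omega-(\x_r^\top\boldsymbol\omega)\x_r$. If row $r$ belongs to edge $i$, both $\omega_{i-1}^2$ and $\omega_i^2$ become $(\omega_{i-1}\mp\omega_i)^2/4$. The average over the sign is $(\omega_{i-1}^2+\omega_i^2)/4$. Hence $q_i(t)$ is the probability that the following particle is alive and at vertex $i$ at time $t$. It starts at $L$. At each step one edge is drawn, edge $i$ with probability $2k_i/n$. If the edge touches the particle, an \emph{event} occurs: the particle is killed, crosses the edge, or stays, with probabilities $\frac12,\frac14,\frac14$. In particular, $f_t$ is its survival probability.

\emph{The weights.} At vertex $i$, events occur with probability $2\ell_i$ per step. Summing Eq.~\eqref{eq:mode} over time gives $m_i=2\ell_i\sum_tq_i(t)$, the expected number of events at $i$. Let $p_i$ be the probability of ever visiting $i$. Every event kills with probability $\frac12$, so $m_i\le2p_i$.

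Put $\bar k_i=k_{\min\{i+1,L\}}$, so that $\bar k_i\le\lambda_i\le2\bar k_i$. From $i\ge1$, the next event leads to $i-1$ with probability $k_i/(4\lambda_i)\ge k_i/(8\bar k_i)$. The product of these bounds telescopes, and we get
\begin{align}\label{eq:p}
p_0\ge8^{-i}p_i/\bar k_i,\qquad\text{hence}\qquad m_i\le2\cdot8^i\,\bar k_i\,p_0\qquad(0\le i\le L).
\end{align}

\emph{The delay.} Condition on the sequence of outcomes of the events, and suppose that it reaches $0$. The waiting times between events are then independent and geometric, with parameter $2\lambda_i/n$ at vertex $i$. Before reaching $0$, the particle waits at least once at each of $1,\dots,L$. The sum of these first waiting times has mean $nY$ and variance at most $n^2Y/2$, where
\[
Y=\sum_{i=1}^L\frac1{2\lambda_i}\ge\frac14\sum_{i=2}^L\frac1{k_i}\ge4 .
\]
By Chebyshev's inequality, this sum is at most $2n$ with probability at most $Y/(2(Y-2)^2)\le\frac12$. Therefore $f_{2n}\ge p_0/2$.

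Since $p_L=1$, Eq.~\eqref{eq:p} gives the lower bound on $f_{2n}$. It also gives $\sum_im_ie^{-\psi(\lambda_i)}\le4f_{2n}\sum_{i=0}^L8^i\bar k_ie^{-\psi(\bar k_i)}$. The last sum is at most $\frac98\sum_{i=1}^L8^ik_ie^{-\psi(k_i)}$, which proves Eq.~\eqref{eq:path}.
\end{proof}

\begin{theorem*}[\ref{thm:main}(b)]
If $\psi\ge0$ is nondecreasing and $\int_1^\infty\psi(x)x^{-2}dx=\infty$, then $f_t/\sum_jm_je^{-\psi(\ell_jt)}$ is unbounded over dual ridge instances with $\gamma_r=1/\G_{rr}$ and $t=2n$.
\end{theorem*}
\begin{proof}
By monotonicity, $\sum\psi(k)/k$ diverges over the powers of two. The powers with $\psi(k)<2\log k$ contribute a finite amount, so the sum also diverges over the set $\mathcal K$ of the remaining ones. In particular $\psi$ is unbounded on $\mathcal K$, and $\kappa_i:=\min\{k\in\mathcal K:\psi(k)\ge6i\}$ is well defined and nondecreasing in $i\ge1$. Furthermore,
\[
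\infty=\sum_{k\in\mathcal K}\frac{\lfloor\psi(k)/6\rfloor}{k}=\sum_{i\ge1}\;\sum_{k\in\mathcal K,\,k\ge\kappa_i}\frac1k\le2\sum_{i\ge1}\frac1{\kappa_i}.
\]
For any integer $M\ge1$ we can thus apply Lemma~\ref{lem:path} with $k_i=\kappa_{M+i}$ and $L$ large enough. Averaging the two lower bounds on $\psi(k_i)$ gives $\psi(k_i)\ge\log k_i+3(M+i)$. Since $\sum_{i\ge1}(8/e^3)^i<1$, Eq.~\eqref{eq:path} yields
\begin{align}\label{eq:counter}
\sum_jm_je^{-\psi(\lambda_j)}\le5e^{-3M}f_{2n}.
\end{align}

Now take the dual ridge objective with the same $\X$, with $\gamma_r=1/\G_{rr}$, and with the same $\z^0$. Its scaled Hessian $(n\mu\I+\X\X^\top)/(n\mu+1)$ has the same eigenvectors. For $n\mu\le1$ and $t=2n$, its values $\ell_jt$ are at least the eigenvalues $\lambda_j$ in Eq.~\eqref{eq:counter}. As $\mu\to0$, its $f_{2n}$ and its weights converge to those in Eq.~\eqref{eq:counter}. For the weights this follows from Eqs.~\eqref{eq:a} and~\eqref{eq:weights}, because $\lambda\lambda'/(\lambda+\lambda')$ is continuous on $[0,\infty)^2$. For small $\mu$ the ratio in the statement is therefore at least $e^{3M}/6$.
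\end{proof}

\subsection{Iteration Complexity}

\begin{theorem*}[\ref{thm:complexity}]
Eq.~\eqref{eq:complexity} holds for every instance and $0<\epsilon<f_0$, and the order of its doubly logarithmic factor cannot be improved.
\end{theorem*}
\begin{proof}
The first inequality follows from $F_t\le3f_t$. For the second, let $s=\TGD(\epsilon/4)$. It is finite because $m_j=0$ whenever $\lambda_j=0$, and positive because $F_0\ge f_0$. Put $\Lambda=\log(4f_0/\epsilon)>1$, $a^*=\lceil\log_2\Lambda\rceil$ and $\varrho_a=2^a/(4s)$. In Lemma~\ref{lem:moving}, use $2s$ thresholds equal to $\max_j\ell_j$, and $8s$ thresholds equal to $\varrho_a$ for each integer $0\le a\le a^*$ with $\varrho_a\le1$. Their total number $t$ is at most $(18+8\log_2\Lambda)s$. Each mode falls into at least one of four cases.
\begin{itemize}
\item If $\ell_j>\frac12$, it is the largest of the $\ell_j$, since they sum to at most one. So $\Pi(\ell_j)\le(1-\ell_j)^{2s}$.
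\item If $\ell_j<\varrho_0$, then $\Pi(\ell_j)\le1\le2(1-\ell_j)^{2s}$.
\item If $\ell_j\ge\varrho_{a^*}$, then $\Pi(\ell_j)\le e^{-8s\varrho_{a^*}}\le e^{-\Lambda}$.
\item Otherwise $\ell_j\le\frac12$ and $\varrho_a\le\ell_j<2\varrho_a$ for some $a<a^*$. So $\Pi(\ell_j)\le e^{-4s\ell_j}\le(1-\ell_j)^{2s}$.
\end{itemize}
Using $\sum_jm_j\le2f_0$, we obtain $f_t\le2F_s+2f_0e^{-\Lambda}\le\epsilon$.

For sharpness, fix an integer $J\ge1$, and take $k_i=J(J+i)$ and $L=\lceil(J+1)e^{17J}\rceil$. Then $\sum_i1/k_i\ge J^{-1}\log\frac{L+J+1}{J+1}\ge17$, so Lemma~\ref{lem:path} applies, and $J$ divides $n$. Eq.~\eqref{eq:path} with $\psi(x)=8x/J$, together with $k_i\le e^{2(J+i)}$, gives
\[
F_{4n/J}\le\sum_jm_je^{-8\lambda_j/J}\le5f_{2n}\sum_{i\ge1}8^ie^{-6(J+i)}\le f_{2n}/8 .
\]
For $\epsilon=f_{2n}/2$ we thus have $T(\epsilon)>2n\ge\frac J2\,\TGD(\epsilon/4)$. On the other hand, $f_0/\epsilon\le4\cdot8^Lk_L$, so $\log\log(4f_0/\epsilon)=O(J)$. Finally, Eq.~\eqref{eq:complexity} forces $f_0/\epsilon\to\infty$ as $J\to\infty$.
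\end{proof}

\end{document}
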